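# Exact minimax risk for the detection of sparse additive functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the detection, in Gaussian white noise of level $\epsilon$, of an additive function of $d$ variables with $d^{1-b}$ active components of smoothness $\tau$, where $b\in(1/2,1)$. Gayraud and Ingster found the detection boundary to first order under the condition $\log d=o(\epsilon^{-2/(2\tau+1)})$. We find the limit of the minimax error probabilities on the boundary itself, with no condition on the growth of $d$. The limit is an explicit function of the solutions of two extremal problems for a single component. It corresponds to a Gaussian or to a non-Gaussian infinitely divisible experiment. Under the Gayraud–Ingster condition, the risk, an asymptotically minimax test and an asymptotically least favourable prior are all given explicitly.

## 1. Introduction

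Additivity combined with sparsity keeps nonparametric inference possible when the number of variables is very large. The first question in such a model is whether any signal is present. We observe
$$dX(t)=f(t)\,dt+\epsilon\,dW(t),\qquad f(t)=\sum_{j=1}^d\xi_jf_j(t_j),\qquad t\in[0,1]^d .$$
Here $\xi_j\in\{0,1\}$ and $\sum_j\xi_j=K=\lfloor d^{1-b}\rfloor$, with $b\in(1/2,1)$ fixed. Each $f_j$ is 1-periodic, has integral zero, and has Sobolev seminorm $\|f_j\|_2^{(\tau)}\le1$, with $\tau>0$ fixed. We test
$$f=0\qquad\text{against}\qquad\|f_j\|_2\ge r_\epsilon\ \text{ for every active }j.\tag{1.1}$$

Let $\gamma$ be the minimax total error probability. Gayraud and Ingster [9, Theorem 5.2] assumed that $r_\epsilon\to0$ and
$$\log d=o(\epsilon^{-2/(2\tau+1)}).\tag{1.2}$$
They showed that $\gamma\to1$ if $\limsup a/\sqrt{\log d}<\varphi(b)$, and that $\gamma\to0$ if $\liminf a/\sqrt{\log d}>\varphi(b)$. The function $\varphi$ and the signal strength $a=a(r_\epsilon)$ are recalled in Sections 2 and 4. Two questions remain. *What are the minimax error probabilities on the boundary, where $\gamma$ passes from 1 to 0? What are they when (1.2) fails?*

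Separation rates without (1.2) were obtained by Ingster and Lepski [14]. Kotekal and Gao [18] obtained nonasymptotic rates for general ellipsoids, leaving constants aside. For sparse mixtures of known distributions, first-order boundaries follow from large deviations of the likelihood ratio [3, 17]. Limits on the boundary are known for sparse vectors and for such mixtures; see Ingster [13], Ingster and Suslina [16], Cai, Jeng and Jin [2], and Ditzhaus and Janssen [5]. We know of no such result for (1.1). The difficulty is that each component ranges over an infinite-dimensional set, and the least favourable prior must be controlled far more precisely than a first-order analysis requires.

Our contribution is as follows.

* Theorem 5.1 gives the limit of $\gamma$, and of the minimax type II error at every level, **without assumption (1.2)**. It includes necessary and sufficient conditions for $\gamma\to0$ and for $\gamma\to1$.
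* The limit depends on the value $H$ of a convex problem for one component. Theorem 5.2 evaluates $H$ up to a factor $1+o(1)$ under (1.2), and up to powers of $\log d$ in general.
* The agreement with the vector model found in [9] does not persist on the boundary. For $b>3/4$ it holds when $\log d=o(\epsilon^{-1/(3\tau+1)})$ and fails for faster growth within (1.2).
* Under (1.2), the limit is unchanged when smoothness and separation are imposed only on the whole function (Theorem 6.1).

Our tests use $b$, $\tau$ and $r_\epsilon$. We do not study adaptation or the case $b\le1/2$, and we do not have a closed form for $H$ when (1.2) fails.

Several tools come from earlier work. Deriving a test from the optimality condition for a prior is classical [12, 15]. Gaussian priors conditioned on the alternative were used by Ermakov [8]. We obtain regularity of likelihood ratio tails from Ehrhard's inequality [7], which was applied to tails of log-convex functions in [10].

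Section 2 describes the limit laws, Section 3 the sequence model, and Section 4 the extremal problems. The results are stated in Sections 5 and 6 and proved in Section 7.

## 2. Limit laws in a vectorial Gaussian model

For a Gaussian vector with $K$ means equal to $a$ and the others zero, the detection boundary is $a=\varphi(b)\sqrt{\log d}$ [13, 6]. We define $\varphi(b)$ together with an index $h_b$:
$$(\varphi(b),h_b)=\begin{cases}(\sqrt{2b-1},\ 1),&b\le3/4,\\ \Big(\sqrt2\,(1-\sqrt{1-b}),\ \dfrac{\sqrt{1-b}}{1-\sqrt{1-b}}\Big),&b>3/4.\end{cases}$$
On this boundary the log-likelihood ratio has Gaussian or other infinitely divisible limits [13]. We parametrize these laws as follows.

Let $\mathcal F$ be the class of functions $F$ for which $F(y)/(y\wedge1)$ extends continuously to $[0,\infty]$. Put
$$\mathcal L_hF=h(1-h)\int_0^\infty F(y)y^{-1-h}dy\quad(0<h<1),\qquad\mathcal L_1F=F'(0),$$
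so that $\mathcal L_h(y\wedge1)=1$. For $h\in(0,1]$ and $H>0$, set $U=(1+h)H/2$ and $F_z(y)=((1+y)^z-1-zy)/y$. Define $Z$ by
$$\log\mathbb Ee^{zZ}=U\mathcal L_hF_z=\frac H2\,\frac{\Gamma(2-h)\Gamma(1+h-z)}{\Gamma(-z)},\qquad0\le\operatorname{Re}z\le1.\tag{2.1}$$
The second equality follows by integrating twice by parts. The law of $Z$ is continuous and $\mathbb Ee^Z=1$. With $\mathbb P(Z>z_\alpha)=\alpha$, put
$$\mathcal G(h,H)=\mathbb E\min(1,e^Z),\qquad\mathcal B_\alpha(h,H)=\mathbb E[e^Z;Z\le z_\alpha].$$
For $h=1$ we have $Z\sim\mathcal N(-H/2,H)$. In that case $\mathcal G=2\Phi(-\sqrt H/2)$ and $\mathcal B_\alpha=\Phi(\Phi^{-1}(1-\alpha)-\sqrt H)$.

Since $F_{z+1}-F_z=(1+y)^z-1$, the measure $e^z\mathbb P(Z\in dz)$ is the law of $Z+Z^+_U$, with independent summands. For $h=1$, $Z_U^+=U$. For $h<1$, $Z^+_U$ is the sum of $\log(1+y)$ over a Poisson process of intensity $Uh(1-h)y^{-1-h}dy$.

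## 3. Transformation of the testing problem

We write
$$D=\log d,\quad p=K/d,\quad\rho=r_\epsilon/\epsilon,\quad m_\epsilon=\epsilon^{-2/(2\tau+1)},\quad w_k=\epsilon^2(2\pi|k|)^{2\tau}.$$
As in [9], take Fourier coefficients in each variable, and then divide by $\epsilon$. This gives independent *channels* $x_j=(\xi_j\theta_{j,k}+\eta_{j,k})_{k\in\mathbb Z\setminus\{0\}}$ with standard Gaussian noise. The active $\theta_j$ belong to
$$\Theta=\Big\{\theta:\ \sum_kw_k\theta_k^2\le1,\ \|\theta\|\ge\rho\Big\}.$$
An unknown constant added to $f$ does not affect these statistics. Put
$$\Theta_0=\{\theta\in\Theta:\|\theta\|=\rho\},\qquad S=\{(\theta_k^2)_k:\theta\in\Theta_0\}.$$

The law of one channel is $P_\theta$. For a prior $\pi$, let $P_\pi$ be the mixture and $L_\pi=dP_\pi/dP_0$. The risk $\gamma$ is the infimum over tests of the type I error plus the maximal type II error. The infimum of the maximal type II error over tests of level $\alpha$ is denoted by $\beta_\alpha$.

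All limits are taken as $d\to\infty$ and $r_\epsilon\to0$. The letters $c,C$ denote positive constants. *Symmetric* means invariant under $k\mapsto-k$.

Moving the energy at frequencies $|k|>n$ to frequency 1 maps $\Theta$ into itself. It displaces points by an amount that tends to zero uniformly as $n\to\infty$. For large enough $n=n(d,\epsilon,r_\epsilon)$, this changes the error probabilities and the extremal values below by less than $d^{-2}$. We may therefore treat the channels as finite-dimensional, with $n$ as large as needed.

## 4. Extremal problems

### 4.1. A problem over priors

Let $\Lambda(y)=y^2$ for $0\le y\le1$ and $\Lambda(y)=2y-1$ for $y>1$. Define
$$H=d\min_\pi E_0\Lambda(pL_\pi),\tag{4.1}$$
where $\pi$ ranges over priors on the compact set $\Theta$. Since $\Lambda(y)=\max_{0\le\psi\le1}(2y\psi-\psi^2)$, every $[0,1]$-valued statistic $\psi$ of one channel, randomized or not, satisfies
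$$H\ge2K\inf_{\theta\in\Theta}E_\theta\psi-dE_0\psi^2.\tag{4.2}$$

### 4.2. A problem over sequences

The strength used in [9] is given by $a^2=\frac12\min_{s\in S}\sum s_k^2$. We replace it by a family of strengths.

For $h\in[0,1]$ and $s\ge0$, let $u=u_h(s)\in[0,1)$ solve
$$s=\frac{u}{(1+hu)(1-u)}.$$
Direct calculation gives
$$\frac s{1+s}\le u\le s,\qquad\frac1{1-u}\le1+2s,\qquad\frac{ds}{du}\ge1.\tag{4.3}$$
Define
$$a_h^2=\min_{s\in S}\sum_k\int_0^{s_k}u_h,\qquad\mathcal E(h)=\log K+h\log p+\frac{h(1+h)}2a_h^2,\qquad\mathcal E^\star=\min_{[0,1]}\mathcal E=\mathcal E(h^\star).$$

There is also a dual description. Put
$$Q(h,u,s)=\tfrac12\big[h(1+h)us+\log(1+hu)+h\log(1-u)\big].$$
Its maximum over $u\in[0,1)$ is attained at $u_h(s)$ and equals $J_h(s):=\frac{h(1+h)}2\int_0^su_h$. For sequences $u,s$ we write
$$\mathcal E(h,u,s)=\log K+h\log p+\sum_kQ(h,u_k,s_k).$$

These definitions, and the next lemma, apply to any nonempty compact convex symmetric set $S'\not\ni0$ of nonnegative sequences in place of $S$. We then write $\mathcal E^\star(S')$. The minimizer $s=s(h)$ is unique, hence symmetric. Put
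$$u_k=u_h(s_k),\qquad\kappa=\sum u_ks_k,\qquad A=\min_{s'\in S'}\sum\min(s'_k,s_k'^2).$$

**Lemma 4.1.** *Uniformly in $h$, we have $\kappa\asymp a_h^2\asymp A$, $\max s_k\le1+\kappa$ and $\|u(h)-u(h')\|_2\le\kappa|h-h'|$. Moreover,*
$$\sum u_ks_k'\ge\kappa\qquad(s'\in S'),\tag{4.4}$$
$$\mathcal E'(h)=\log p+\frac12\sum\Big[hu_ks_k+\log(1-u_k)+\frac{u_k}{1-u_k}\Big],\tag{4.5}$$
$$\mathcal E(h')\ge\mathcal E(h',u,s)\ge\mathcal E(h)+\mathcal E'(h)(h'-h)+\frac\kappa4(h'-h)^2.\tag{4.6}$$
*In particular $h^\star$ is unique. If $\mathcal E^\star=o(D)$, then $h^\star\ge c$ and $A\asymp D$.*

*Proof.* The first two claims follow from (4.3), and (4.4) is the first-order optimality condition.

Let $(u',s')$ correspond to $h'$. By (4.4), $\langle u'-u,s'-s\rangle\le0$. Put $\bar s_k=u_k/((1+h'u_k)(1-u_k))$. By (4.3),
$$\|u'-u\|^2\le\langle u'-u,s'-\bar s\rangle\le\langle u'-u,s-\bar s\rangle.$$
Since $|s_k-\bar s_k|\le|h-h'|u_ks_k$, the Lipschitz bound follows.

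By (4.4) again,
$$\mathcal E(h',u,s)\le\mathcal E(h')\le\log K+h'\log p+\sum J_{h'}(s_k).$$
At $h'=h$ both bounds have the value $\mathcal E(h)$ and the derivative (4.5). The lower bound has second derivative at least $\kappa-\frac12\sum u_k^2\ge\kappa/2$. This proves (4.5) and (4.6).

If $\mathcal E^\star=o(D)$, the definition of $\mathcal E(h^\star)$ gives $h^\star\ge c$ and $A=O(D)$. The inequality $\mathcal E(1)\ge\mathcal E^\star$ gives $A\ge cD$. ∎

**Lemma 4.2.** *For the set $S$, uniformly in $h$, we have $\sum w_ks_k=1$ and*
$$u_k=\lambda\big(1-(|k|/m)^{2\tau}\big)_+,\qquad m\to\infty,\qquad\lambda\asymp\min(1,A/m_\epsilon)^{(2\tau+1)/(4\tau+1)}.$$

*(a) If $A=o(m_\epsilon)$, then $a^2\sim\frac12\sum u_k^2\asymp\lambda^2m\asymp A$ and $a^2-a_h^2\asymp A\big((1-h)\lambda+\lambda^2\big)$.*

*(b) If $A\ge cm_\epsilon$, then $\lambda\asymp1$, $m\asymp m_\epsilon$ and $\rho^2\asymp A$.*

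*(c) If $A/m_\epsilon\to\infty$, then $a_h^2\sim\rho^2$.*

*Proof.* We argue before truncation; the solution has finite support, so a sufficiently high truncation leaves it unchanged. The Lagrange conditions give $u_k=(\lambda-\lambda'w_k)_+$. Summability forces $\lambda'>0$, so the Sobolev constraint is active. Hence $1\le(2\pi m)^{2\tau}r_\epsilon^2$ and $m\to\infty$. Since $u_1<1$, we get $\lambda\le2$.

We claim that $\lambda\epsilon^2m^{2\tau+1}\asymp1$. The upper bound follows from $s_k\ge u_k$. If $\lambda\le1/2$, the lower bound follows from $s_k\le2u_k$. If $\lambda>1/2$, it follows from $w_1s_1=O(r_\epsilon^2)$ and
$$s_k\le\frac{\lambda}{u_1-u_k}=\frac{m^{2\tau}}{|k|^{2\tau}-1},\qquad2\le|k|<m.$$
Next, $\kappa\ge\sum u_k^2\asymp\lambda^2m$, and $\kappa\asymp\lambda^2m$ if $\lambda\le1/2$. This gives the order of $\lambda$.

Part (b) now follows from $A\le\rho^2\le\kappa+2m$. Part (c) follows from
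$$\rho^2\ge a_h^2\ge\rho^2-\sum\log(1+s_k)\ge\rho^2-2m\log(1+\rho^2/2m).$$

For (a), the minimizer defining $a$ is $\lambda_0(1-(|k|/m_0)^{2\tau})_+$, with $\lambda_0m_0\asymp\rho^2$ and $\lambda_0\epsilon^2m_0^{2\tau+1}\asymp1$. Thus $\lambda_0\asymp\lambda$ and $m_0\asymp m$. Since $s-u=su(1-h+hu)$,
$$\frac{s^2}2-\int_0^su_h\asymp(1-h)s^3+s^4\qquad(s\le1).$$
Evaluating each of the two functionals at the minimizer of the other proves (a). ∎

## 5. Main results

### 5.1. Arbitrary growth of the dimension

Our tests use two statistics of a single channel, $Y\ge0$ and $\psi\in[0,1]$. They reject when
$$\Sigma:=\sum_{j=1}^d\big[\log(1+Y(x_j))-E_0Y\big]>z\qquad\text{or}\qquad T_\psi:=\sum_{j=1}^d\big[\psi(x_j)-E_0\psi\big]>1.\tag{5.1}$$
The second rule has vanishing size. It detects components whose spectrum is far from the least favourable one.

**Theorem 5.1.** *Let $b\in(1/2,1)$, $\tau>0$, $d\to\infty$ and $r_\epsilon\to0$. No relation between $d$ and $\epsilon$ is assumed.*

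*(i) If $H\to0$, then $\gamma\to1$.*

*(ii) If $H\to\infty$, then $\gamma\to0$.*

*(iii) If $H\to H_0\in(0,\infty)$ and $h^\star\to h_0$, then $h_0>0$ and, for every $\alpha\in(0,1)$,*
$$\gamma\to\mathcal G(h_0,H_0),\qquad\beta_\alpha\to\mathcal B_\alpha(h_0,H_0).$$
*These limits are attained by tests (5.1), with $z=0$ and $z=z_\alpha$ respectively.*

Every sequence of problems has a subsequence covered by one of the three cases, and $0<\mathcal G<1$. The conditions in (i) and (ii) are therefore also necessary.

### 5.2. Evaluation of the risk

**Theorem 5.2.** *(i) In the setting of Theorem 5.1,*
$$cD^{-3}e^{\mathcal E^\star}\le H\le CD^4e^{\mathcal E^\star}.$$

*(ii) Suppose that (1.2) holds and $\mathcal E^\star=O(\log D)$. Then, with $X\sim\mathcal N(\mathcal E'(h^\star),a^2)$,*
$$H\sim\frac{2e^{\mathcal E^\star}}{1+h^\star}\,\mathbb E\min\big(e^{-h^\star X},e^{(1-h^\star)X}\big).$$
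*In (5.1) one may take, with $h=h^\star$ and the extremal pair $(u,s)$,*
$$Y_{h,u,s}(x)=p\exp\Big\{\frac12\sum_k\Big[hu_ks_k+\log(1-u_k)+\frac{u_kx_k^2}{1+hu_k}\Big]\Big\}.\tag{5.2}$$

By (i), the assumption $\mathcal E^\star=O(\log D)$ covers every case in which the limiting risk is nontrivial.

**Corollary 5.1.** *Under the assumptions of Theorem 5.2(ii), $h^\star\to h_b$ and $a^2\sim\varphi^2(b)D$. Moreover,*
$$H\sim d^{1-2b}e^{a_1^2}\quad(b<3/4),\qquad H\sim c_bD^{-1/2}e^{\mathcal E^\star}\quad(b>3/4),$$
*where $c_b=2/\big(h_b(1-h_b^2)\varphi(b)\sqrt{2\pi}\big)$.*

*Proof.* By Lemma 4.2(a) and (4.5), uniformly in $h$,
$$\mathcal E(h)=(1-b-bh)D+\tfrac{h(1+h)}2a^2+O(\lambda D)+o(1),\qquad\mathcal E'(h)=\log p+(h+\tfrac12)a^2+O(\lambda D).\tag{5.3}$$
The condition $\mathcal E^\star=o(D)$ then gives the first two claims. If $b<3/4$, then $\mathcal E'(1)/D\to2b-3/2<0$. Hence $h^\star=1$ and the expectation in Theorem 5.2(ii) tends to 1. If $b>3/4$, then $\mathcal E'(h^\star)=0$ and that expectation is asymptotic to $1/(h_b(1-h_b)a\sqrt{2\pi})$. ∎

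**Corollary 5.2.** *Assume $\log d=o(\epsilon^{-1/(3\tau+1)})$, fix $x\in\mathbb R$, and let*
$$a^2=\begin{cases}\varphi^2(b)\log d+x,&b\le3/4,\\ \varphi^2(b)\log d+\dfrac{\log\log d+2x}{h_b(1+h_b)},&b>3/4.\end{cases}\tag{5.4}$$
*Then $\gamma\to\mathcal G(h_b,c_be^x)$, where $c_b=1$ for $b<3/4$ and $c_{3/4}=1/2$.*

*Proof.* By Lemma 4.2, the growth condition means $\lambda D\to0$. Thus (5.3) gives $\mathcal E^\star=x+o(1)$ for $b\le3/4$, and $\mathcal E^\star=\frac12\log D+x+o(1)$ for $b>3/4$. For $b=3/4$ it also gives $1-h^\star=O(1/D)$ and $\mathcal E'(h^\star)=O(1)$, so the expectation in Theorem 5.2(ii) tends to $1/2$. ∎

**Remark 5.1.** Formula (5.4) is the calibration of the vector model, and it is not valid throughout (1.2). By Lemma 4.2(a), replacing $a$ by $a_h$ lowers $\mathcal E(h_b)$ by an amount of order $D((1-h_b)\lambda+\lambda^2)$. So, under (1.2), the calibration (5.4) gives $\gamma\to1$ for every $x$ in each of these cases:

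* $b>3/4$ and $\epsilon^{1/(3\tau+1)}\log d\to\infty$;
* $b<3/4$ and $\epsilon^{4/(8\tau+3)}\log d\to\infty$.

**Remark 5.2.** Let $r^\star$ solve $\mathcal E^\star=0$. By convexity, $a_h^2(r')\ge(r'/r)^2a_h^2(r)$ for $r'\ge r$. Theorem 5.2(i) therefore confines the transition to
$$r_\epsilon=r^\star\big(1+O(\log\log d/\log d)\big),$$
whatever the growth of $d$. Under (1.2), the first-order part of this statement is the boundary of [9].

**Remark 5.3.** When $D\asymp m_\epsilon$, even the type of the limit can differ from the vector case. By Lemma 4.2(b), $\partial_ha_h^2=\sum_k\int_0^{s_k}\partial_hu_h\ge cD$. If $b=3/4$, $\mathcal E^\star=o(D)$ and $h^\star\to1$, then $\mathcal E'(h^\star)=\partial_ha_h^2+o(D)>0$, which is impossible. So the limit at $b=3/4$ is non-Gaussian in this regime.

## 6. Extended problem

Following [9, Section 6], enlarge the alternative to all signals with at most $K$ nonzero components and
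$$\sum_{j,k}w_k\theta_{j,k}^2\le K,\qquad\sum_j\|\theta_j\|^2\ge K\rho^2.$$

**Theorem 6.1.** *Assume (1.2), $r_\epsilon\to0$ and $H\to H_0\in(0,\infty)$. Then the minimax errors for the extended alternative also converge to $\mathcal G(h_b,H_0)$ and $\mathcal B_\alpha(h_b,H_0)$.*

The alternative of [18] has componentwise smoothness and global separation. It lies between our two alternatives, so it has the same limits.

## 7. Proofs

### 7.1. Properties of test statistics

A noncentral $\chi^2$ variable with two degrees of freedom has a log-concave density [20]. Products of log-concave laws and their linear images are log-concave. All our weight sequences are symmetric, so all quadratic statistics below have log-concave laws. We use two known facts about a log-concave density $g$ in dimension one or two.

**(L1)** [19, Section 5]. If $g$ has mean $\bar x$ and covariance $V$, then $g(\bar x)\asymp\sup g\asymp(\det V)^{-1/2}$, with absolute constants. In dimension one, each side of $\bar x$ has mass at least $1/e$, and $[\bar x-1,\bar x+1]$ has mass at least $c/(1+\sqrt V)$.

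**(L2)** [4, Proposition 2]. If log-concave laws converge weakly to a nondegenerate Gaussian law, their densities converge uniformly and in $L_1$.

Let $Y=Y_{h,u,s}$, where $s$ and $u\in[0,1)$ are arbitrary symmetric sequences. Gaussian integration gives
$$dE_0Y^{1+h}=e^{\mathcal E(h,u,s)},\qquad KE_\theta Y^h=\exp\Big\{\mathcal E(h,u,s)+\frac h2\sum u_k(\theta_k^2-s_k)\Big\}.\tag{7.1}$$
Define the tilted laws $\tilde P_0\propto Y^{1+h}P_0$ and, for a signal $\theta$, $\tilde P_\theta\propto Y^hP_\theta$. The coordinates are independent under both. Under $\tilde P_0$, $x_k\sim\mathcal N(0,V_k)$ with $V_k=(1+hu_k)/(1-u_k)$. Under $\tilde P_\theta$, $x_k\sim\mathcal N((1+hu_k)\theta_k,1+hu_k)$. Hence
$$\begin{aligned}\tilde E_\theta\log Y&=\log p+\tfrac12\sum\big[hu_ks_k+\log(1-u_k)+u_k+u_k(1+hu_k)\theta_k^2\big],\\ \widetilde{\operatorname{Var}}_\theta\log Y&=\sum u_k^2\big[\tfrac12+(1+hu_k)\theta_k^2\big].\end{aligned}\tag{7.2}$$
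Also $\widetilde{\operatorname{Var}}_0\log Y=\frac12\sum u_k^2/(1-u_k)^2$. For an extremal pair, $\tilde E_0\log Y=\mathcal E'(h)$.

**Lemma 7.1.** *Let $S'\subset S$ be nonempty, compact, convex and symmetric. There is a statistic $\psi\in[0,1]$, nondecreasing in each $x_k^2$, such that*
$$dE_0\psi^2\le CD^2e^{\mathcal E^\star(S')},\qquad KE_\theta\psi\ge cD^{-1/2}e^{\mathcal E^\star(S')}\quad\text{whenever }(\theta_k^2)\in S'.$$

*Proof.* All extremal quantities refer to $S'$. If $A\ge C_0D$ with $C_0$ large, then $\mathcal E^\star=\mathcal E(0)=\log K$. In that case we scale $S'$ down until $A=C_0D$. This is allowed because $E_\theta\psi$ increases with each $|\theta_k|$. So assume $A\le C_0D$.

Let $Y_h$ be (5.2) at the extremal pair for $h$, and put
$$\psi=\sup_{h\in[0,1]}e^{\mathcal E^\star-\mathcal E(h)}(Y_h\wedge1).$$
The function $W_h=de^{-\mathcal E(h)}Y_h^{1+h}$ is the density of $\tilde P_0$ with respect to $P_0$, and $d\psi^2\le e^{\mathcal E^\star}\sup_hW_h$. By the Cauchy–Schwarz inequality,
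$$E_0\sup_hW_h\le1+\int_0^1E_0|\partial_hW_h|\,dh\le1+\int_0^1\Big(\frac12\sum_k(\partial_h\log V_k)^2\Big)^{1/2}dh.$$
This is $O(D^2)$, because $\|\partial_hu\|_2\le\kappa$ and $(1-u_k)^{-1}\le3+2\kappa$.

By (7.1) and (4.4), for every $h$,
$$KE_\theta\psi\ge e^{\mathcal E^\star}\tilde E_\theta\min(Y_h^{-h},Y_h^{1-h}).$$
The function $\mu(h)=\tilde E_\theta\log Y_h$ is continuous. If $\mu(0)\ge0$ or $\mu(1)\le0$, then (L1) bounds the last expectation below by $1/e$ at that endpoint.

Otherwise $\mu(h)=0$ for some $h$. Since $-\log(1-u_k)-u_k\le u_ks_k$, formula (7.2) gives $\sum u_k\theta_k^2=O(D)$. The variance is therefore $O(D)$, and (L1) gives the lower bound $cD^{-1/2}$. ∎

**Lemma 7.2.** *Let $I$ be a finite symmetric set and $\nu\in\{1,2\}$. Let $s_k>0$ and $v_k\in\mathbb R^\nu$, $k\in I$, be symmetric in $k$. Assume that the $v_k$ span $\mathbb R^\nu$ and have first coordinate 1, and that $u_k=u_h(s_k)$ is a linear function of $v_k$.*

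*Put $y=\sum v_ks_k$ and $q_k=s_k(1-u_k)$. Let $g_s$ and $g_q$ be the densities of $\sum v_ks_k\eta_k^2$ and $\sum v_kq_k\eta_k^2$. There is a prior $\pi$ on $\{\theta\in\mathbb R^I:\sum v_k\theta_k^2=y\}$ such that, pointwise,*
$$pL_\pi\le R\,Y_{h,u,s},\qquad R=\frac{\sup g_q}{g_s(y)}\le C(1+\max s_k)^\nu.$$
*For $\nu=1$, $\pi$ is uniform on a sphere.*

*Proof.* Condition $\bigotimes\mathcal N(0,s_k)$ on the event $\mathcal A$ that $\sum v_k\theta_k^2$ lies in a small ball around $y$. Let $\pi$ be a weak limit point as the ball shrinks.

We have $1+1/s_k=1/q_k-hu_k$ and $q_k=u_k/(1+hu_k)$. On $\mathcal A$, $\sum u_k\theta_k^2$ tends uniformly to $\sum u_ks_k$. Completing the square shows that $p$ times the likelihood ratio of the conditioned prior equals
$$(1+o(1))\,Y_{h,u,s}(x)\,\frac{\big(\bigotimes\mathcal N(q_kx_k,q_k)\big)(\mathcal A)}{\big(\bigotimes\mathcal N(0,s_k)\big)(\mathcal A)}.$$
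A noncentral $\chi^2$ variable is a central one plus an independent summand. So the density of $\sum v_k\theta_k^2$ under the law in the numerator is at most $\sup g_q$, for every $x$. This proves the first inequality. The bound on $R$ follows from (L1) and $s_k/q_k\le1+2s_k$. For $\nu=1$ the construction is rotation invariant. ∎

By Lemma 4.2, Lemma 7.2 applies to the extremal sequence for $h^\star$ with $v_k=(1,(|k|/m)^{2\tau})$. It yields a prior $\pi_0$ on $\Theta_0$.

*Proof of Theorem 5.2(i).* For the lower bound, apply (4.2) to $c'D^{-5/2}\psi$, where $\psi$ is given by Lemma 7.1 for $S$ and $c'$ is small.

For the upper bound, suppose first that $A\le C_0D$. Use $\pi_0$, the bound $R=O(D^2)$, the inequality $\Lambda(y)\le2y^{1+h^\star}$, and (7.1). If $A>C_0D$, then $H\le2K=2e^{\mathcal E^\star}$. ∎

The next proposition is the main step. It is proved in Section 7.4.

**Proposition 7.1.** *Suppose that $\mathcal E^\star=O(\log D)$, that $h^\star\to h_0$, and that $D/m_\epsilon$ has a limit in $[0,\infty]$. There exist a number $U>0$, a possibly randomized statistic $Y\ge0$, a statistic $\psi\in[0,1]$, a set $\Theta_1\subset\Theta$ and a prior $\pi$ on $\Theta$ with the following properties.*

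**(P1)** *$\sqrt d\,E_0Y\to0$, and $dE_0[YF(Y)]=U(\mathcal L_{h_0}F+o(1))$ for every $F\in\mathcal F$.*

**(P2)** *$\inf_{\Theta_1}KE_\theta F(Y)\ge U(\mathcal L_{h_0}F-o(1))$ for every nondecreasing $F\in\mathcal F$.*

**(P3)** *$dE_0\psi^2=o(U)$ and $\inf_{\Theta\setminus\Theta_1}KE_\theta\psi/U\to\infty$.*

**(P4)** *$pL_\pi$ satisfies (P1) in place of $Y$.*

Applying (4.2) to $\max(\psi,Y\wedge1)$ and using only (P1)–(P3), we get
$$H\ge dE_0\Lambda(Y)-o(U)=\frac{2U}{1+h_0}(1+o(1)).\tag{7.3}$$
Property (P4) gives the reverse bound. Hence
$$H\sim2U/(1+h_0).\tag{7.4}$$

In case (iii) of Theorem 5.1, Theorem 5.2(i) gives $\mathcal E^\star=O(\log D)$, and Lemma 4.1 gives $h_0>0$. Passing to subsequences, we may apply the proposition, with $U\to U_0=(1+h_0)H_0/2$.

For purely imaginary $z$, we have $F_z\in\mathcal F$ and $|(1+y)^z-1|\le|z|y$. Thus (P1) gives
$$d\log E_0(1+Y)^z-zdE_0Y=dE_0[YF_z(Y)]+O\big(d(E_0Y)^2\big)\to U_0\mathcal L_{h_0}F_z.$$
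Any randomization is done independently in each channel. By (2.1),
$$\Sigma\Rightarrow Z\quad\text{under the null hypothesis}.\tag{7.5}$$

### 7.2. Upper bound

For any $\psi\in[0,1]$, put $V=dE_0\psi^2$ and $M=\sum_{j\text{ active}}E_{\theta_j}\psi$. Under the null hypothesis, $T_\psi$ is centred and has variance at most $V$. Under the alternative, since $K=o(\sqrt d)$,
$$ET_\psi\ge M-o(\sqrt V),\qquad\operatorname{Var}T_\psi\le V+M.\tag{7.6}$$

*Proof of Theorem 5.1(ii).* Let $\pi$ solve (4.1) and put $\psi=pL_\pi\wedge1$. Differentiating (4.1) towards a point mass gives
$$KE_\theta\psi\ge dE_0[pL_\pi\psi]\ge H/2\qquad(\theta\in\Theta).$$
Also $V\le H$. By (7.6) and Chebyshev's inequality, both errors of the test $T_\psi>H/4$ tend to zero. ∎

**Lemma 7.3.** *Let $Y_1,\dots,Y_K\ge0$ be independent. Let $0\le v_j\le C$ and $K^{-1}\sum v_j\to v>0$. Suppose that, uniformly in $j$,*
$$K\,EF(Y_j)\ge v_j(U_0\mathcal L_{h_0}F-o(1))$$
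*for every nondecreasing $F\in\mathcal F$. Then $\limsup P(\sum\log(1+Y_j)\le z)\le\mathbb P(Z^+_{vU_0}\le z)$ for all $z$.*

*Proof.* Let $h_0<1$, and fix a finite grid of points $y_l>0$. Approximate indicators from below by functions in $\mathcal F$. This shows that $Y_j$ stochastically dominates a variable $Y_j'$, taking values in the grid or zero, with
$$KP(Y_j'\ge y_l)=(1-o(1))v_jU_0(1-h_0)y_l^{-h_0}.$$
Apply the Poisson limit theorem to the $Y'_j$, and then refine and extend the grid.

Let $h_0=1$, and fix $t>0$. The sum $\sum(Y_j\wedge t)$ has mean at least $vU_0-o(1)$ and variance at most $t$ times its mean. Use $\log(1+y)\ge(1-t)(y\wedge t)$ and Chebyshev's inequality, and let $t\to0$. ∎

*Upper bound in Theorem 5.1(iii).* By (7.5) and (P3), the size of (5.1) tends to $\mathbb P(Z>z)$.

Take any sequence of alternatives. Pass to a subsequence along which the fraction of active components outside $\Theta_1$ converges. If its limit is positive, then $T_\psi\to\infty$ in probability, by (P3) and (7.6).

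If the limit is zero, apply Lemma 7.3 with $v_j=\mathbf 1\{\theta_j\in\Theta_1\}$. The inactive channels contribute to $\Sigma$ an independent term converging to $Z$, and $KE_0Y\to0$. The type II error is therefore at most
$$\mathbb P(Z+Z^+_{U_0}\le z)+o(1)=\mathbb E[e^Z;Z\le z]+o(1).$$
Take $z=0$ for $\gamma$. For $\beta_\alpha$, take $z=z_{\alpha'}$ and let $\alpha'\uparrow\alpha$. ∎

*Proof of Theorem 6.1.* The lower bound follows from Theorem 5.1 by inclusion of the alternatives.

For the upper bound, let $h=h^\star$ and $\Delta(\theta)=\sum u_k(\theta_k^2-s_k)$. Section 7.4.1 proves (P2) and (P3) in a stronger form. They hold for a partition of the whole set $\{\Delta\ge-D^{1/4}\}$, and both lower bounds carry the extra factor $\exp(\frac h2\min(\Delta,D^{1/4}))$.

Put $\psi'=\max(\psi,Y\wedge1)$. Add to (5.1) the rejection rules $\max_jY(x_j)>d$ and $T_{\psi'}>M_0$. They increase the size by $O(M_0^{-2})+o(1)$, and we let $M_0\to\infty$ at the end.

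Take a sequence of alternatives, supported on $j\le K$, and put $\Delta_j=\Delta(\theta_j)$. We have $u_k\ge\lambda-\lambda'w_k$ and $\kappa=\lambda\rho^2-\lambda'$. Hence $\sum_{j\le K}\Delta_j\ge0$.

If some $\Delta_j>D^2$, then $\log Y(x_j)$ has mean at least $\Delta_j/4-O(D)$ and variance $O(\Delta_j)$. The first added rule then rejects with probability tending to one. If $\sum_{j\le K}E_{\theta_j}\psi'\to\infty$, the second rule does, by (7.6).

Along the remaining subsequences, the strengthened bounds give $K^{-1}\sum(\Delta_j)_+^2=O(1)$. Fix $N\ge3/h_b$ and put $v_j=e^{h\Delta_j/2}\mathbf 1\{|\Delta_j|\le N\}$. Then
$$\frac1K\sum v_j\ge\frac1K\sum\Big(1+\frac{h\Delta_j}2\Big)\mathbf 1\{\Delta_j\le N\}\ge1-O(1/N).$$
Among the components with $|\Delta_j|\le N$, either only $o(K)$ fall under (P3), or $T_\psi\to\infty$ along a subsequence. In the first case, set $v_j=0$ for those components and apply Lemma 7.3 as before. Finally let $N\to\infty$. ∎

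### 7.3. Lower bound

Let $\pi$ be the prior in (P4), or the minimizer in (4.1) if $H\to0$. In both cases $dE_0\Lambda(pL_\pi)=O(1)$. Let $P^{(n)}$ be the law of the data when a uniformly chosen set of $n$ channels receives independent signals from $\pi$.

We first show that
$$\|P^{(n)}-P^{(K)}\|_{TV}\to0\quad\text{uniformly for }|n-K|\le K^{2/3}.\tag{7.7}$$
Condition on $\min(n,K)$ of the active positions. It then suffices to compare pure noise with $l\le K^{2/3}$ signals placed among $d'\ge d-K$ channels.

Condition $P_\pi$ on $\{pL_\pi\le1\}$. This costs at most $lP_\pi(pL_\pi>1)=O(l/K)$ in total variation. The new one-channel likelihood ratio $L'$ satisfies $E_0L'^2=O(d/K^2)$.

The overlap of two random supports is hypergeometric, hence dominated in convex order by a binomial variable [11]. The second moment of the mixture likelihood ratio is therefore at most
$$\big(1+lE_0L'^2/d'\big)^l\le e^{Cl^2/K^2}\to1.$$
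This proves (7.7).

A $\mathrm{Bin}(d,p)$ variable lies within $K^{2/3}$ of $K$ with probability tending to one. So $P^{(K)}$ may be replaced by $((1-p)P_0+pP_\pi)^{\otimes d}$. The log-likelihood ratio of this law is
$$\ell=\sum_j\log\Big(1+\frac{pL_\pi(x_j)}{1-p}\Big)+d\log(1-p).$$
Up to $O(dp^2)=o(1)$, this is $\Sigma$ for $Y=pL_\pi/(1-p)$. Property (P1) is unaffected by a constant factor $1+o(1)$. So (7.5) gives $\ell\Rightarrow Z$ under the null hypothesis. If $H\to0$, the same calculation gives $\ell\to0$.

Finally,
$$\gamma\ge E_0\min(1,e^\ell)-o(1),\qquad\beta_\alpha\ge E_0\min(e^{z_\alpha},e^\ell)-\alpha e^{z_\alpha}-o(1).$$
This proves Theorem 5.1(i) and the lower bounds in (iii). ∎

### 7.4. Appendix: proof of Proposition 7.1

Throughout, $h=h^\star\ge c$, the pair $(u,s)$ is extremal for $S$, and $\kappa\asymp D$.

#### 7.4.1. The case $D=o(m_\epsilon)$

Here $\lambda\to0$ and $a^2\asymp D$. Take $Y=Y_{h,u,s}$ and $\mu=\mathcal E'(h)$, so that $\mu\le0$ and $(1-h)\mu=0$. With $X\sim\mathcal N(\mu,a^2)$, put
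$$U=e^{\mathcal E^\star}\mathbb E\min(e^{-hX},e^{(1-h)X})\asymp e^{\mathcal E^\star}\varpi,\qquad\varpi=\frac1{1+(1-h)a}.$$
With this choice of $U$, relation (7.4) is Theorem 5.2(ii).

**A local limit.** Let $X'$ have a log-concave law, with $(X'-\mu)/a\Rightarrow\mathcal N(0,1)$. We claim that, for $F\in\mathcal F$,
$$e^{\mathcal E^\star}\mathbb E[F(e^{X'})e^{-hX'}]=U(\mathcal L_{h_0}F+o(1)).\tag{7.8}$$
The function $F(e^z)e^{-hz}$ is bounded and has $L_1$ norm $O(1/(1-h))$. By (L2), replacing $X'$ by $X$ changes the expectation by $o(\varpi)$.

If $h_0<1$, then $\mu=0$ and (7.8) follows by dominated convergence. If $h_0=1$, the region $\{X>-N\}$ contributes $O(1/a)=o(\varpi)$ for each fixed $N$. On its complement we use $F(y)/y\to F'(0)$ as $y\to0$, and then let $N\to\infty$.

**Proof of (P1).** Under $\tilde P_0$, $(\log Y-\mu)/a$ is asymptotically standard normal, by Lyapunov's theorem. Now apply (7.1) and (7.8). A Taylor expansion gives
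$$\log E_0Y=\log p+O\Big(\sum u_k^3\Big)=-bD+o(D),$$
so $\sqrt dE_0Y\to0$.

**Proof of (P2).** Let $\theta$ satisfy $\Delta:=\sum u_k(\theta_k^2-s_k)\ge-D^{1/4}$. By (4.4), this includes all of $\Theta$. The statistics in this subsection are nondecreasing in each $x_k^2$. We therefore scale $\theta$ down, if necessary, so that $\Delta$ becomes $\min(\Delta,D^{1/4})$. Then $\sum u_k\theta_k^2=O(D)$. Put
$$\chi=\Big(\sum u_k^4\Big)^{1/2}\asymp\lambda\sqrt D,\qquad\zeta=\chi^{-1}\sum u_k^2(\theta_k^2-s_k).$$
We have $|\zeta|\le C_1\sqrt D$ for a constant $C_1$. Let $\Theta_1$ consist of the points for which $|\zeta|\le\lambda^{-1/2}$.

By (7.2), under $\tilde P_\theta$ the variable $\log Y$ has mean
$$\mu+\Delta/2+h\chi\zeta/2.\tag{7.9}$$
Its centred part is $\frac12\sum u_k(\eta_k^2-1)$ plus a linear form of variance $O(\lambda D)$. On $\Theta_1$, the mean (7.9) is $\mu+o(a)$. So (7.1) and (7.8) give (P2), with the extra factor $e^{h\Delta/2}$.

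**Proof of (P3).** For integers $1\le|i|\le C_1\lambda\sqrt D+1$, define
$$u^{(i)}_k=u_k+iu_k^2/\chi=(1+o(1))u_k,\qquad Y_i=Y_{h,u^{(i)},s},\qquad\psi=\max_i\frac\lambda{|i|}(Y_i\wedge1).$$
The sequence $u$ maximizes $\mathcal E(h,\cdot,s)$, and $\|u^{(i)}-u\|_2=|i|$. Hence
$$\mathcal E^\star-Ci^2\le\mathcal E(h,u^{(i)},s)\le\mathcal E^\star.\tag{7.10}$$
By (L1), the density of $\log Y_i$ under its tilted null law is at most $C/a$. Therefore
$$dE_0(Y_i\wedge1)^2\le e^{\mathcal E^\star}\tilde E_0\min(Y_i^{1-h},Y_i^{-1-h})\le CU.$$
Summing over $i$ gives $dE_0\psi^2=O(\lambda^2U)$.

Now let $|\zeta|>\lambda^{-1/2}$, and choose $i=\operatorname{sign}(\zeta)\lceil\lambda|\zeta|\rceil$. The $k$th term of the mean in (7.2) has derivative $O(s_k+\theta_k^2)$ with respect to $u_k$. Passing from $u$ to $u^{(i)}$ thus changes the mean by
$$O\Big(|i|\chi^{-1}\sum u_k^2(s_k+\theta_k^2)\Big)=O(|i|a).$$
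Together with (7.9), this shows that the tilted mean of $\log Y_i$ is $\mu_i=\mu+O(|i|a)$.

Let $g$ be the tilted density of $\log Y_i$. Let $g_\xi$ be its density after a further tilt by $Y_i^\xi$, where $|\xi|\le1$. The coordinates then have variances $1+o(1)$ and means $(1+o(1))\theta_k$. So $g_\xi$ has variance $(1+o(1))a^2$, uniformly in $\xi$.

Since $|i|=o(a)$, each $z\in[\mu-a,\mu]$ is the mean of some $g_\xi$ with $\xi=O(|i|/a)$. Jensen's inequality and (L1) give
$$g(z)\ge e^{-\xi(z-\mu_i)}g_\xi(z)\ge ce^{-Ci^2}/a.$$
Integrating over $[\mu-a,\mu]$, we get $\tilde E_\theta\min(Y_i^{-h},Y_i^{1-h})\ge c\varpi e^{-Ci^2}$. By (7.1) and (7.10),
$$KE_\theta\psi\ge cUe^{h\Delta/2}\,\frac\lambda{|i|}\exp\big(h|i\zeta|/2-Ci^2\big).$$
Since $|i|\le2\sqrt\lambda\,|\zeta|$, the right side is at least $cUe^{h\Delta/2}\lambda\exp(c\lambda^{-1/2})$. This proves (P3), again with the extra factor.

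**Proof of (P4).** Take $\pi=\pi_0$. Both random vectors in Lemma 7.2 have covariance $\lambda^2m(V+o(1))$, for one fixed positive definite matrix $V$. Both are asymptotically Gaussian, since their coefficients are $O(\lambda)$ and $m\to\infty$. By (L2), $R\to1$.

Thus $Y':=pL_\pi\le Y'':=RY$, and $Y''$ satisfies (P1). By (7.3),
$$dE_0\Lambda(Y')\ge H\ge dE_0\Lambda(Y'')-o(U).$$
By convexity, $\Lambda(Y')\le(Y'/Y'')\Lambda(Y'')$. Hence $Y'/Y''\to1$ in probability under the law proportional to $\Lambda(Y'')P_0$.

For $F\in\mathcal F$, the quantity $\sup_y|tyF(ty)-yF(y)|/\Lambda(y)$ is bounded for $0<t\le2$ and tends to zero as $t\to1$. So $Y'$ satisfies (P1). ∎

#### 7.4.2. The case $D\ge cm_\epsilon$

Here we construct the prior by a penalized version of (4.1). Two lemmas identify the tails of its likelihood ratio. The first turns moment bounds with exponential accuracy into exact tail ratios.

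**Lemma 7.4.** *Let $x$ be a Gaussian vector with identity covariance, and let $\log Y$ be a nonconstant convex function of $x$. Let $l\in\{0,1\}$, $\log N/D\to\nu>0$ and $h\to h_0\in(0,1]$. Assume that*
$$N\,EY^{l+h}\le e^{o(D)},\qquad M:=N\,E[Y^l(Y\wedge1)]\ge e^{-o(D)}.$$
*Then $N\,E[Y^lF(Y)]/M\to\mathcal L_{h_0}F$ for every $F\in\mathcal F$.*

*Proof.* Put $G(y)=NP(Y>y)$ and $\sigma=l+h_0$. Along subsequences, one of the following two cases holds.

*Case 1: $G(e^{-cD})\le e^{-cD}$ for some fixed $c>0$.* By Hölder's inequality, $NE[Y^l;Y>e^{-cD}]=o(M)$. If $h_0=1$, this gives the conclusion. If $h_0<1$, the moment bound also gives $NE[Y^{l+1};Y\le e^{-cD}]=o(M)$, which is a contradiction.

*Case 2: $G(e^{t_dD})\ge e^{-o(D)}$ for some $t_d\to0$.* Ehrhard's inequality [7] states that $\Phi^{-1}$ of the Gaussian measure is concave along Minkowski combinations of convex sets. Hence
$$z(t)=D^{-1/2}\Phi^{-1}\big(P(\log Y\le tD)\big)$$
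is concave. Markov's inequality gives $z(t)\ge\sqrt{2(\nu+\sigma t)}-o(1)$ uniformly near zero, and the case assumption gives $z(t_d)\to\sqrt{2\nu}$.

Compare the one-sided derivatives at $t_d$ with the slopes of the chords to $\pm t$, and then let $t\downarrow0$. Both derivatives tend to $\sigma/\sqrt{2\nu}$. By concavity and the lower bound, $z(t'_d)\to\sqrt{2\nu}$ for every sequence $t_d'\to0$. The same chord argument therefore applies at $t_d'$.

Mills' ratio now gives
$$-\frac{d\log G(y)}{d\log y}=(1+o(1))\,zz'\to\sigma,$$
uniformly on any range $|\log y|\le o(D)$. Also $G(1)=e^{o(D)}$.

Choose $t_d''\downarrow0$ with $t''_dD\to\infty$ and $NEY^{l+h}/G(1)\le e^{t_d''^2D}$. Use the derivative estimate for $|\log y|\le t_d''D$, and Markov's inequality elsewhere. We obtain
$$G(y)/G(1)\to y^{-\sigma},\qquad G(y)/G(1)\le y^{-\sigma}\max(y,1/y)^{o(1)}\quad\text{uniformly in }y>0.$$

So $NP(Y\in dy)/G(1)$ converges vaguely on $(0,\infty)$ to $\sigma y^{-\sigma-1}dy$, and $y^l$ is uniformly integrable at infinity. If $h_0<1$, then $y^{l+1}$ is uniformly integrable at zero, and the conclusion follows.

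If $h_0=1$, Fatou's lemma gives $M/G(1)\to\infty$. Then $NE[Y^l;Y>y]=o(M)$ for each $y>0$, and the conclusion follows again. ∎

The second lemma supplies an approximate symmetry. After easily detected signals are removed, a random rotation nearly preserves $\Theta_0$, and it turns each remaining point into a prior that is least favourable on the exponential scale.

**Lemma 7.5.** *There exist $\delta\to0$, a set $\Theta_0'\subset\Theta_0$, a random orthogonal map $\Omega$, and a statistic $\psi\in[0,1]$ nondecreasing in each $x_k^2$, with the following properties.*

*(a) $dE_0\psi^2\le e^{-\sqrt D}$, and $KE_\theta\psi\ge e^{\sqrt D/2}$ on $\Theta_0\setminus\Theta_0'$.*

*(b) For $\theta\in\Theta_0'$, the law $\pi_\theta$ of $\Omega\theta$ satisfies $dE_0(pL_{\pi_\theta})^{1+h}\le e^{\delta D}$.*

*(c) For $\theta\in\Theta_0'$, $\mathbb P\big(\operatorname{dist}(\Omega\theta,\Theta_0)>\delta/\sqrt D\big)\le\delta$.*

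*Proof.* If $D/m_\epsilon\to\infty$, take $\Theta_0'=\Theta_0$, $\psi=0$ and $\Omega$ the identity. Then (b) follows from Lemma 4.2(c) and $\log E_0L_{\pi_\theta}^{1+h}=h(1+h)\rho^2/2$.

Now let $D\asymp m_\epsilon$, so that $\lambda\asymp1$ and $m\asymp\rho^2\asymp D$. Fix a small $\omega>0$. We prove the assertions for large $d$ with $\delta=C\omega\log(1/\omega)$. Letting $\omega\to0$ sufficiently slowly then proves the lemma.

*Step 1: stability.* On the band $\omega m\le|k|\le(1-\omega)m$ we have $c_\omega\le u_k\le1-c_\omega$. Let $v$ be symmetric and supported on the band, with $|v_k|\le1$. For fixed $t>0$, put
$$S_{v,t}=\Big\{s'\in S:\ \sum v_k(s_k'-s_k)\ge tD\Big\}.$$
For $s'\in S_{v,t}$, $h'\in[0,1]$ and small $y>0$,
$$\begin{aligned}\mathcal E(h',u+yv,s')&\ge\mathcal E(h',u+yv,s)+h'ytD/2\\&\ge\mathcal E(h',u,s)+D\big[h'yt/2-C_\omega(y|h'-h|+y^2)\big]\\&\ge\mathcal E^\star+D\big[c(h'-h)^2+h'yt/2-C'_\omega y^2\big].\end{aligned}$$
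The first line uses (4.4). The second uses Taylor's formula and $\partial_uQ(h,u_k,s_k)=0$. The third uses (4.6).

Choose $y$ small, and treat $h'\ge h/2$ and $h'<h/2$ separately. Since $J_{h'}$ is the maximum of $Q(h',\cdot,\cdot)$ in its middle argument, every nonempty $S_{v,t}$ satisfies
$$\mathcal E^\star(S_{v,t})\ge c(\omega,t)D,\tag{7.11}$$
where $c(\omega,t)>0$ does not depend on $v$.

*Step 2: proof of (a).* Split the positive part of the band into runs of $B$ consecutive integers, discarding fewer than $B$. A *block* $I$ is a run together with its mirror image. Take the constant $B\ge1/\omega$ so large that $2^{m/B}\le e^{c(\omega,\omega)D/2}$.

Let $\bar w$ be obtained from $w$ by averaging within blocks. Then $|\bar w_k-w_k|\le C_2D^{-2}$, with $C_2=C_2(\omega,B)$. We use two families of sets:

* $S_{v,\omega}$, where $v$ equals a constant $\pm1$ on each block and zero elsewhere;
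* $S_{v,t}$, where $v=\mathbf 1_I$ or $v=D^2(\bar w-w)/C_2$, and $t=t(\omega,B)$ is chosen in Step 4.

For each nonempty set $S'$ in these families, take $\psi_{S'}$ from Lemma 7.1, and put
$$\psi=\max_{S'}e^{\sqrt D-\mathcal E^\star(S')}\psi_{S'}.$$
Let $\Theta_0'$ consist of the $\theta\in\Theta_0$ for which $(\theta_k^2)$ lies in none of the sets. By (7.11), $\sum_{S'}e^{-\mathcal E^\star(S')}$ is exponentially small in $D$. This proves (a).

For $\theta\in\Theta_0'$, write $e_I=\sum_I\theta_k^2$ and $s_I=\sum_Is_k$. Then
$$\sum_I|e_I-s_I|\le\omega D,\qquad\max_Ie_I\le tD+O(1),\qquad\sum(\bar w_k-w_k)(\theta_k^2-s_k)\le\frac{C_2t}D.\tag{7.12}$$

*Step 3: proof of (b).* Let $\Omega$ act by independent Haar rotations on the blocks, and as the identity elsewhere. Apply Lemma 7.2 with $\nu=1$ to each block with $e_I>0$, and then use (7.1). This gives
$$\log E_0L_{\pi_\theta}^{1+h}\le\sum_I\Big[2B\,J_h\Big(\frac{e_I}{2B}\Big)+C\Big(1+\frac{e_I}B\Big)\Big]+\frac{h(1+h)}2\sum_{k\text{ outside blocks}}\theta_k^2.$$
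The function $J_h$ is convex and 1-Lipschitz. By (7.12), the first sum is at most $\sum_{k\text{ in blocks}}J_h(s_k)+C\omega D$.

Outside the blocks, $\sum\theta_k^2\le\sum s_k+\omega D$, and at most $5\omega m$ of the $s_k$ are nonzero. Also $\frac{h(1+h)}2s-J_h(s)\le\log(1+s)$. By concavity of the logarithm,
$$\log E_0L_{\pi_\theta}^{1+h}\le\sum_kJ_h(s_k)+C\omega\log(1/\omega)D.$$
This proves (b), since $\mathcal E^\star=o(D)$.

*Step 4: proof of (c).* The map $\Omega$ preserves the norm and every $e_I$. The sequence $\bar w-w$ sums to zero on each block, and $s$ is monotone and bounded on the positive part of the band. Hence $\sum(\bar w_k-w_k)s_k=O(D^{-2})$.

By (7.12), $\sum w_k(\Omega\theta)_k^2$ has mean at most $1+2C_2t/D$. Its variance is at most
$$C_2^2D^{-4}\sum_Ie_I^2\le CC_2^2tD^{-2}.$$
Choose $t$ small. Then $\sum w_k(\Omega\theta)_k^2\le1+\omega/D$ with probability at least $1-\omega$.

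Consider the blocks inside $m/5\le|k|\le2m/5$ and those inside $3m/5\le|k|\le4m/5$. For small $\omega$, each group carries energy at least $cD$. The weights $w_k$ of the two groups are separated by at least $c/D$. These constants do not depend on $\omega$.

Rescale the two groups so as to transfer energy $C\omega$ from the second to the first. This restores the Sobolev constraint and preserves the norm. It moves the point by at most $C\omega/\sqrt D$, which proves (c). ∎

*Completion of the proof of Proposition 7.1.* Choose $\delta'\to0$ with $\delta=o(\delta')$ and $\log D=o(\delta'D)$. Let $\pi$ minimize
$$dE_0\big[\Lambda(pL_\pi)+e^{-\delta'D}(pL_\pi)^{1+h}\big]$$
over priors on $\Theta_0$. By convexity we may take $\pi$ invariant under $\theta\mapsto-\theta$. Put
$$\bar Y=pL_\pi,\qquad U=dE_0[\bar Y(\bar Y\wedge1)].$$
The function $\log\bar Y$ is even, convex and $\rho$-Lipschitz.

Comparison with $\pi_0$ shows that the minimum is at most $D^C$. Also $U\ge H/2$. Together with Theorem 5.2(i), this gives
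$$D^{-C}\le U\le D^C,\qquad dE_0\bar Y^{1+h}\le D^Ce^{\delta'D}.$$
Apply Lemma 7.4 with $N=d$ and $l=1$. Since $E_0\bar Y=p$, it follows that $\bar Y$ satisfies (P1). This is (P4).

Define the randomized statistic $Y(x)=\bar Y(\Omega x)$. It has the same null law as $\bar Y$, so it satisfies (P1) too.

Differentiating the objective towards a point mass at $\vartheta\in\Theta_0$ gives
$$KE_\vartheta(\bar Y\wedge1)+e^{-\delta'D}KE_\vartheta\bar Y^h\ge U.\tag{7.13}$$
Since $\rho=O(\sqrt D)$, the Lipschitz property extends (7.13), up to a factor $1+o(1)$, to every $\vartheta$ within $\delta/\sqrt D$ of $\Theta_0$.

Let $\theta\in\Theta_0'$. By Hölder's inequality and Lemma 7.5(b),
$$\mathbb E_\Omega\big[KE_{\Omega\theta}\bar Y^h\big]=dE_0[pL_{\pi_\theta}\bar Y^h]\le D^Ce^{\delta D+\delta'D/2}.$$
Now use Markov's inequality, Lemma 7.5(c) and (7.13). With probability $1-o(1)$, uniformly in $\theta$, the point $\vartheta=\Omega\theta$ satisfies
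$$KE_\vartheta\bar Y^h\le e^{3\delta'D/4},\qquad KE_\vartheta(\bar Y\wedge1)\ge(1-o(1))U.$$

Lemma 7.4, with $N=K$ and $l=0$, applies along every sequence of such points. For nondecreasing $F\in\mathcal F$ it gives, uniformly over them,
$$KE_\vartheta F(\bar Y)\ge U(\mathcal L_{h_0}F-o(1)).$$
Since $F\ge0$ and $E_\theta F(Y)=\mathbb E_\Omega E_{\Omega\theta}F(\bar Y)$, the bound in (P2) holds on $\Theta_0'$.

Finally, put $\Theta_1=\{\theta\in\Theta:\rho\theta/\|\theta\|\in\Theta_0'\}$. The sublevel sets of $\bar Y$ are convex and centrally symmetric. By Anderson's theorem [1], their $P_{t\vartheta}$-probabilities are nonincreasing in $t\ge0$. This extends (P2) to $\Theta_1$. Property (P3) follows from Lemma 7.5(a) and the monotonicity of $\psi$. ∎
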